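# On the necessity of the Killing condition for tracking control via contraction analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study control-affine systems for which every feasible trajectory can be made a solution of a contracting closed loop. The reference inputs are unrestricted and the feedback may depend on the reference in any way, but one complete Riemannian metric serves all references. If the input distribution is involutive and the contraction is exponential, we prove that the system has a global normal form. In this form the transformed input fields are Killing fields of a control contraction metric, which need not be uniformly bounded or complete. The normal form is also sufficient, with an arbitrarily small loss of rate, if there are at most two inputs or if two integrators may be appended. A second necessity result replaces involutivity by a bracket condition on the metric. Examples show that the feedback transformation and some such structural hypothesis are both needed. This corrects a statement of Yi, Wang and Manchester.

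## 1 Introduction

A tracking controller has to make a system follow whichever feasible trajectory a planner supplies. Contraction analysis approaches this task by making all solutions of the closed loop converge to each other, with the reference as one of them.

The main design tool is the control contraction metric (CCM) of Manchester and Slotine [1]. A CCM is called *strong* if the input fields are Killing fields, that is, if their flows preserve it. This condition leads to simple controllers, and it is often assumed, for instance in synchronization [2] and in certified learning [3]. It is known to be necessary when a single feedback $u=\alpha(x,t)+v$ gives contraction for every signal $v$; see [1, Prop. 1] and the Finsler version [4, Prop. 1].

Yi, Wang and Manchester [5] considered feedbacks that may depend on the reference. Their main result [5, Prop. 1] states that a common incremental Lyapunov function then implies a strong CCM. Its proof treats $\partial\alpha/\partial x$ as independent of the reference input, and Section 5 shows that the statement fails without such a restriction. What follows directly from their hypothesis is an ordinary CCM.

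We show that much more follows, with no restriction on the form or the gain of the feedback. There are three contributions.

1) For involutive input distributions and exponential contraction, we derive a global normal form, and from it a strong CCM after a change of inputs. This covers all single-input systems and all constant input matrices. For arbitrary input fields we obtain a strong CCM after a change of inputs if their orthogonal complement is bracket generating.

2) We prove a converse. For involutive inputs, the normal form characterizes exponential contraction in a common complete metric when there are at most two inputs, and in general when integrators may be appended. For a single input, one feedback transformation replaces all the reference-dependent feedbacks.

3) We show that the change of inputs cannot be omitted, that involutivity cannot simply be dropped, and that uniform bounds on the metric cannot always be kept.

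The main proof uses Molino's frame bundle of a Riemannian foliation [6]. The leaves that we construct contain the dual leaves studied by Wilking [7]. In the dual problem of observer design, geometric restrictions on the metric were found by Sanfelice and Praly [8].

Section 2 formulates the problem and Section 3 proves the necessary conditions. Section 4 gives the controller and the converse. Examples and concluding remarks follow in Sections 5 and 6.

**Notations.** Vector fields, metrics and feedbacks are smooth, and manifolds have no boundary. The flow of $X$ is $e^{tX}$, and $\partial_X$ is the directional derivative. For the metric under discussion we write $\langle\cdot,\cdot\rangle$, $|\cdot|$, $\operatorname{dist}$ and $\nabla$. The Lie derivative
$$L_XM=\partial_XM+M\frac{\partial X}{\partial x}+\frac{\partial X}{\partial x}^{\!\top}M$$
satisfies $(L_XM)(v,v)=2\langle\nabla_vX,v\rangle$ and, for a function $a$,
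$$(L_{aX}M)(v,w)=a(L_XM)(v,w)+(\partial_va)\langle X,w\rangle+(\partial_wa)\langle X,v\rangle. \tag{1}$$

## 2 Preliminary

We consider
$$\dot x=f(x)+B(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m, \tag{2}$$
where $B$ has columns $B_i$ and rank $m<n$. A reference is a forward complete solution $(x_d,u_d)$. Given a metric $M$, put
$$\mathcal D=\operatorname{im}B,\qquad \mathcal H=\ker B^\top M=\mathcal D^\perp .$$

**Definition 1.** A field $X$ is *$\lambda$-contracting* if $L_XM\le-2\lambda M$, and *Killing* if $L_XM=0$. The metric $M$ is a *CCM with rate $\lambda$* if
$$(L_fM)(h,h)\le-2\lambda|h|^2,\qquad (L_{B_i}M)(h,h)=0 \tag{3}$$
for all $h\in\mathcal H$ and all $i$. It is *strong* if every $B_i$ is also Killing. We do not include uniform bounds in the definition.

**Problem Formulation.** Determine which systems satisfy the following assumption.

**Assumption 1.** There are a complete metric $M$ and a rate $\lambda\ge0$ such that, for each $(x_0,u_0)\in\mathbb R^n\times\mathbb R^m$, some feedback $\alpha$ with $\alpha(x_0)=u_0$ makes $f+B\alpha$ $\lambda$-contracting.

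**Remark 1.** The hypothesis of [5, Prop. 1], taken on $\mathbb R^n$, implies Assumption 1. There every $(x_0,u_0)$ starts a reference, and this reference solves a closed loop $u=\alpha(x,t)$. One smooth function $V$ satisfies
$$a_1|x-x'|^2\le V(x,x')\le a_2|x-x'|^2,\qquad \dot V\le-2\lambda V$$
for all these closed loops, with $\lambda=0$ in the asymptotic case.

As in [5, 8], let $M(x)=\frac12\partial^2_{x'}V(x,x)$. Then $a_1I\le M\le a_2I$, so $M$ is complete. Along two solutions starting at $x$ and $x+s\,\delta x(0)$ we have $V=s^2|\delta x(t)|^2+o(s^2)$. Hence $|\delta x(t)|\le e^{-\lambda t}|\delta x(0)|$, and differentiation at $t=0$ shows that $\alpha(\cdot,0)$ is as required.

The next observation is essentially contained in [1, 5].

**Lemma 1.** Under Assumption 1, $M$ is a CCM with rate $\lambda$.

*Proof.* For $h\in\mathcal H_{x_0}$, identity (1) gives
$$(L_fM)(h,h)+\sum_iu_{0,i}(L_{B_i}M)(h,h)\le-2\lambda|h|^2 .$$
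Since $u_0$ is arbitrary, (3) follows. ∎

## 3 Main Results on Necessary Conditions

### 3.1 Involutive Input Distributions

We first describe the normal form.

**Definition 2.** The system (2) has a *split form with rate $\lambda$* if there are integers $r,k\ge0$ with $r+k=m$, a contractible $k$-manifold $Z$, a diffeomorphism $x\mapsto(p,z)$ onto $\mathbb R^{n-k}\times Z$, and a feedback transformation $u=\alpha_0(x)+\beta(x)\operatorname{col}(v,w)$ with $\beta$ invertible, which turn (2) into
$$\dot p=F(p,z)+\sum_{i=1}^rv_i\,\xi_i(p),\qquad \dot z=\sum_{j=1}^kw_j\,\zeta_j(z). \tag{4}$$
Here the $\zeta_j$ form a commuting frame of $Z$. For one complete metric $G$ on $\mathbb R^{n-k}$, every $\xi_i$ is Killing and every $F(\cdot,z)$ is $\lambda$-contracting.

If $Z$ is diffeomorphic to $\mathbb R^k$, which is automatic for $k\le2$, we can choose $\beta$ so that $\dot z=w$.

**Proposition 1.** Let $\mathcal D$ be involutive, and let Assumption 1 hold with $\lambda>0$. Then:

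C1) The system has a split form with rate $\lambda$. The slices $z=\text{const}$ are totally geodesic for $M$, their tangent spaces contain $\mathcal H$, and $M$ induces $G$ on each of them.

C2) The system with drift $f$ and input matrix $B\beta$ has a strong CCM with rate $\lambda$. This CCM can be taken complete if $k\le2$, and in particular if $m\le2$.

*Proof.* We use very fast references to produce nonexpanding maps. The directions that none of these maps can shorten will give the slices.

**Step 1: the frame bundle.** Let $q=n-m$. Locally $\mathcal D=\ker d\pi$ for a submersion $\pi$ with connected fibres. If $h$ is a $\pi$-projectable section of $\mathcal H$, then $[B_i,h]\in\mathcal D$, and (3) gives
$$\partial_{B_i}|h|^2=(L_{B_i}M)(h,h)=0 .$$
So the local quotients carry metrics that make $\pi$ a Riemannian submersion, and they are related by local isometries.

We now use the standard construction of [6]. Let $\rho:Q\to\mathbb R^n$ be the $SO(q)$-bundle of oriented orthonormal frames of $\mathcal H$. Locally, $d\pi$ maps $Q$ submersively to the orthonormal frame bundle of the quotient. The solder form and the Levi-Civita connection form pull back to global forms $\theta$ and $\omega$ on $Q$. With an invariant inner product on $\mathfrak{so}(q)$, put
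$$\eta=(\theta,\omega),\qquad \hat{\mathcal D}=\ker\eta,\qquad \hat M=\rho^*M+|\omega|^2 .$$
Then $(Q,\hat M)$ is connected and complete, and $\rho$ is a Riemannian submersion.

The distribution $\hat{\mathcal D}$ is involutive, and we call its leaves *input leaves*. The flows of its sections preserve $\eta$. Since $d\rho$ maps $\hat{\mathcal D}$ isomorphically onto $\mathcal D$, each section $X$ of $\mathcal D$ lifts to a section $\hat X$ of $\hat{\mathcal D}$, and
$$L_{\hat X}\hat M=\rho^*L_XM. \tag{5}$$

Let $E_1,\dots,E_\ell$ be the orthonormal frame of $\hat{\mathcal D}^\perp$ dual to $\eta$. The first $q$ fields project to a basis of $\mathcal H$, and the others generate the $SO(q)$-action.

**Step 2: fast references.** Let $\mathcal S$ be the set of 1-Lipschitz maps $\phi:Q\to Q$ that commute with the flows of all $E_i$ and send each point into the closure of its input leaf. We claim that
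$$a,b\text{ lie in the same input leaf}\quad\Longrightarrow\quad\phi(a)=b\text{ for some }\phi\in\mathcal S. \tag{6}$$

Join $a$ to $b$ by a smooth path $\hat c:[0,1]\to Q$ in the leaf, and put $c=\rho\circ\hat c$. The sections $X$ of $\mathcal D$ with $L_XM\le-L_fM$ form a convex set $\mathcal C$. By Assumption 1, their values at any point $x$ fill $\mathcal D_x$.

For each integer $j\ge1$ there is a smooth family $X_t\in\mathcal C$ with $X_t(c(t))=j\dot c(t)$. To construct it near a time $t_0$, choose $m+1$ members of $\mathcal C$ whose values at $c(t_0)$ span a simplex with $j\dot c(t_0)$ in its interior, and use barycentric coordinates. Then patch by a partition of unity in $t$.

The path $\hat c$ is a solution of the time-varying field $\hat X_t/j$. Fix $R>0$. By (5),
$$L_{\hat X_t/j}\hat M\le(2C_R/j)\hat M$$
on the compact set of points within distance $2R$ of the path, with $C_R$ independent of $j$. Take $j$ so large that $e^{C_R/j}<2$, and follow the closed ball of radius $R$ about $a$ under the flow. While its image stays in that compact set, the differential of the flow has norm at most $e^{C_R/j}$. The image is then within distance $Re^{C_R/j}<2R$ of $\hat c(t)$, so it cannot leave the set before time 1.

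Thus the time-one maps $\phi_j$ are eventually defined on every ball, with $\phi_j(a)=b$ and $\|d\phi_j\|\le1+o(1)$ locally uniformly. A subsequence converges locally uniformly to a 1-Lipschitz map $\phi$ with $\phi(a)=b$. It sends each point into the closure of its input leaf.

Since $\phi_j$ preserves $\eta$, we have $d\phi_jE_i=E_i+w_{ij}$ with $w_{ij}\in\hat{\mathcal D}$. Orthogonality gives
$$1+|w_{ij}|^2\le\|d\phi_j\|^2,$$
so $w_{ij}\to0$ locally uniformly. Therefore $\phi$ maps integral curves of $E_i$ to integral curves of $E_i$. This proves (6).

We will use the following consequence. For a continuous function $\delta$ on $Q$,
$$\delta\circ\phi\le\delta\ \text{ for all }\phi\in\mathcal S\quad\Longrightarrow\quad\delta\circ\phi=\delta\ \text{ for all }\phi\in\mathcal S. \tag{7}$$
Indeed, (6) makes $\delta$ constant on input leaves, hence on their closures.

**Step 3: a totally geodesic foliation.** Let $\mathcal I$ be the set of smooth fields $Y$ on $Q$ whose local flows commute with every $\phi\in\mathcal S$. It contains the $E_i$.

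Here is a test for membership. Suppose that to each $a\in Q$ we assign a curve $c_t(a)$, $t\ge0$, starting at $a$ with right derivative $Y(a)$. Suppose also that, for each $a$ and $\phi\in\mathcal S$, we have $\phi(c_t(a))=c_t(\phi(a))$ for small $t$. If $y$ is an integral curve of $Y$, then
$$\operatorname{dist}\big(\phi(y(s+t)),\,c_t(\phi(y(s)))\big)\le\operatorname{dist}\big(y(s+t),\,c_t(y(s))\big)=o(t).$$
So the locally Lipschitz curve $\phi\circ y$ has right derivative $Y$ everywhere, and $Y\in\mathcal I$.

Apply the test to compositions and commutators of flows, and to $c_t(a)=e^{t\delta(a)Y}a$. It shows that $\mathcal I$ is closed under sums, brackets and multiplication by smooth $\mathcal S$-invariant functions $\delta$.

For $Y\in\mathcal I$ we have $|Y|\circ\phi\le|Y|$. By (7) and polarization, inner products of members of $\mathcal I$ are $\mathcal S$-invariant, and so they are constant on input leaves. In particular $Y/(1+|Y|^2)\in\mathcal I$. Hence the bounded members of $\mathcal I$, which are complete fields, span
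$$\hat{\mathcal R}_a=\{Y(a):Y\in\mathcal I\}.$$
The dimension of $\hat{\mathcal R}$ is constant on input leaves, because Gram determinants are. It is constant along the flows of the $E_i$, because these flows preserve $\mathcal I$. Since $Q$ is connected, $\hat{\mathcal R}$ is a smooth distribution of constant rank.

Let $Y\in\mathcal I$ be bounded. By (7), the function $a\mapsto\operatorname{dist}(e^{-sY}a,e^{sY}a)$ is $\mathcal S$-invariant. A 1-Lipschitz map that preserves the distance between two points sends their midpoints to midpoints. Let $c_t(a)$ be the midpoint of $e^{-sY}a$ and $e^{sY}a$ for $s=\sqrt{2t}$. It is unique for small $t$, so $\phi(c_t(a))=c_t(\phi(a))$ for small $t$. In normal coordinates at $a$,
$$e^{\pm sY}a=\pm sY+\tfrac{s^2}2\nabla_YY+O(s^3),\qquad c_t(a)=t\,\nabla_YY+o(t).$$
The test gives $\nabla_YY\in\mathcal I$. Polarizing and adding the bracket gives $\nabla_YY'\in\mathcal I$ for all bounded $Y,Y'\in\mathcal I$. Thus the sections of $\hat{\mathcal R}$ are closed under $\nabla$.

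The distribution $\hat{\mathcal R}$ is $SO(q)$-invariant and contains all $E_i$. So $\hat{\mathcal R}=d\rho^{-1}(\mathcal R)$ for a distribution $\mathcal R\supset\mathcal H$ on $\mathbb R^n$. Covariant derivatives of horizontal lifts project to covariant derivatives, so the sections of $\mathcal R$ are also closed under $\nabla$. Hence $\mathcal R$ is integrable with totally geodesic leaves. Let $k$ be its codimension and $r=m-k$.

**Step 4: the space of leaves.** Take one closed loop $F_0$ from Assumption 1, and let $F$ be its orthogonal projection onto $\mathcal R$. Since $\mathcal R^\perp\subset\mathcal D$, we have $F=f+B\alpha_0$ for some $\alpha_0$. For a section $Y$ of $\mathcal R$,
$$\langle\nabla_Y(F_0-F),Y\rangle=-\langle F_0-F,\nabla_YY\rangle=0 .$$
So $F$ is $\lambda$-contracting on each leaf of $\mathcal R$.

Leaves of a foliation of a complete manifold are complete. Each leaf therefore contains exactly one zero of $F$, which attracts the whole leaf and is nondegenerate within it. The basin of an asymptotically stable equilibrium is diffeomorphic to Euclidean space [9], so each leaf is diffeomorphic to $\mathbb R^{n-k}$.

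By the implicit function theorem, the zeros of $F$ form a $k$-dimensional submanifold $Z$ transverse to $\mathcal R$. Let $\nu:\mathbb R^n\to Z$ send each point to the zero in its leaf. A foliation chart shows that $\nu$ is a smooth submersion near $Z$. The identity $\nu=\nu\circ e^{tF}$ extends this to $\mathbb R^n$. As a retract of $\mathbb R^n$, the manifold $Z$ is contractible.

**Step 5: isometries between leaves.** Let $\Gamma$ be the group generated by the flows of the bounded members of $\mathcal I$. It contains $SO(q)$ and commutes with $\mathcal S$. Its orbits are the leaves of $\hat{\mathcal R}$, which are the fibres of $\nu\circ\rho$.

The group $\Gamma$ permutes the input leaves. Indeed, for $Y\in\mathcal I$ the components $\langle Y,E_i\rangle$ of $\eta(Y)$ are constant on input leaves. For every section $X$ of $\hat{\mathcal D}$ this gives
$$\eta([X,Y])=\partial_X(\eta(Y))-(L_X\eta)(Y)=0 .$$

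Fix $a\in Q$ with input leaf $\Lambda$, and put $P=\rho(\Gamma a)$. Define
$$\hat\Phi:\Gamma a\times\Lambda\to Q,\qquad \hat\Phi(\gamma a,b)=\gamma b .$$
This is well defined, because $\gamma b=\phi(\gamma a)$ for any $\phi\in\mathcal S$ with $\phi(a)=b$.

To check smoothness, take bounded $Y_1,\dots,Y_d\in\mathcal I$ that give a basis of $\hat{\mathcal R}$ at $\gamma a$. In the chart $t\mapsto e^{t_1Y_1}\cdots e^{t_dY_d}\gamma a$, the map $\hat\Phi$ equals $e^{t_1Y_1}\cdots e^{t_dY_d}\gamma b$.

By (6), both $\hat\Phi(\cdot,b):\Gamma a\to\Gamma b$ and its inverse are restrictions of members of $\mathcal S$. So this map preserves lengths of curves and the fields $E_i$. In particular it is $SO(q)$-equivariant, and $\hat\Phi$ descends to a smooth map $\Phi:P\times\Lambda\to\mathbb R^n$ with two properties.

(a) $\Phi(\cdot,b)$ is an isometry of $P$ onto the leaf of $\mathcal R$ through $\rho(b)$. It preserves $\mathcal H$, and hence the orthogonal complement $\mathcal D\cap\mathcal R$ of $\mathcal H$ in $\mathcal R$. For $b=a$ it is the identity.

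(b) $\partial\Phi/\partial b=d\rho\circ d\gamma$ maps $T_b\Lambda$ isomorphically onto $\mathcal D$.

**Step 6: the coordinates.** The map $\tau=\nu\circ\rho|_\Lambda$ is a submersion, since $\mathcal D+\mathcal R$ is the whole tangent space. The $\Gamma$-saturations of input leaves are open and partition $Q$. So $\Gamma\Lambda=Q$, and $\tau$ is onto $Z$.

Let $K=\Lambda\cap\Gamma a$, a fibre of $\tau$ of dimension $r$. If $\sigma$ is a local section of $\tau$ over $U$, then $(b,z)\mapsto\hat\Phi(b,\sigma(z))$ is a bijection from $K\times U$ onto $\tau^{-1}(U)$. This holds because $\gamma a\in\Lambda$ and $\gamma\sigma(z)\in\Lambda$ are both equivalent to $\gamma\Lambda=\Lambda$. The bijection covers the identity of $U$ and is an immersion in $b$, so it is a diffeomorphism. Thus $\tau$ is a fibre bundle. Since $Z$ is contractible, $\tau$ has a global section $\sigma$.

By (a), the map $(p,z)\mapsto\Phi(p,\sigma(z))$ is a diffeomorphism of $P\times Z$ onto $\mathbb R^n$. By (a) and (b), in these coordinates
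$$\mathcal D=(\mathcal D\cap TP)\oplus TZ .$$

For $b\in K$, the maps $\Phi(\cdot,b)$ are isometries of $P$. Differentiating at $b=a$ along a basis of $T_aK$ gives Killing fields $\xi_1,\dots,\xi_r$ of $G=M|_P$. By (b), they form a frame of $\mathcal D\cap TP$.

If $k\ge1$, then $Z$ is open and parallelizable, so it immerses in $\mathbb R^k$ by Hirsch's theorem [10]. Pulling back the coordinate fields gives a commuting frame $\zeta_1,\dots,\zeta_k$. The $\xi_i$ and $\zeta_j$ together form a frame $B\beta$ of $\mathcal D$. With $F$ from Step 4, this proves C1.

For C2, let $\tilde M$ be the product of $G$ and the metric on $Z$ in which the $\zeta_j$ are orthonormal. All columns of $B\beta$ are Killing for $\tilde M$. A vector $h$ orthogonal to them is tangent to a slice. Since $f-F$ is a combination of these columns, (1) gives
$$(L_f\tilde M)(h,h)=(L_F\tilde M)(h,h)=(L_{F(\cdot,z)}G)(h,h)\le-2\lambda|h|^2 .$$
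If $k\le2$, we take the immersion to be a diffeomorphism, and then $\tilde M$ is complete. ∎

**Remark 2.** A CCM provides a differential feedback, which need not be the Jacobian of a control law. Condition C1 provides an actual feedback and global coordinates. For $m=1$ it leaves two cases:

- If $k=0$, a rescaling of $B$ is Killing for $M$ itself.
- If $r=0$, then $MB$ is proportional to the gradient of an output $z$ of relative degree one. The internal dynamics contract for every value of $z$.

### 3.2 Input Distributions That Need Not Be Involutive

Recall that $\mathcal H$ is *bracket generating* if its sections and their iterated brackets span every tangent space. In this case the metric does not have to be changed.

**Proposition 2.** Let Assumption 1 hold with $\lambda\ge0$, and let $\mathcal H$ be bracket generating. Then there is an invertible $\beta(x)$ such that $M$ itself is a strong CCM with rate $\lambda$ for the input matrix $B\beta$. The system has a split form with $k=0$ and $G=M$.

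*Proof.* Call $\alpha$ admissible if $S=-L_{f+B\alpha}M\ge0$. Integrals use the Riemannian volume. Constants $C$ may depend on compact sets and cutoff functions, but not on $\alpha$.

For $h\in\mathcal H$, define $\mathsf D_h\alpha\in\mathbb R^m$ by
$$\langle B\,\mathsf D_h\alpha,w\rangle=(L_{B\alpha}M)(h,w)\qquad\text{for all }w\in\mathcal D .$$
By (1), $\mathsf D_h\alpha=\partial_h\alpha+A(x,h)\alpha$, where the matrix $A$ is smooth and linear in $h$.

Let $\alpha$ be admissible. By (1) and (3), $S(h,h)=-(L_fM)(h,h)$. The inequality $S(h,w)^2\le S(h,h)S(w,w)$ then gives
$$|\mathsf D\alpha|^2\le C(1+\operatorname{tr}S),\qquad \operatorname{tr}S=-2\operatorname{div}(f+B\alpha).$$
Every smooth compactly supported $\chi\ge0$ satisfies $|\nabla\chi|^2\le C\chi$. Integration by parts therefore yields
$$\int\chi|\mathsf D\alpha|^2\le C+C\Big(\int\chi|\alpha|^2\Big)^{1/2}. \tag{8}$$

Fix $x_0$ and such a cutoff $\chi_0$ with $\chi_0(x_0)>0$. Put $N(\alpha)^2=\int\chi_0|\alpha|^2$. Given $x_1$, Chow's theorem provides a smooth path tangent to $\mathcal H$ from $x_0$ to $x_1$. Extend its velocity to a compactly supported time-varying section of $\mathcal H$ with flow $\Psi_t$, $0\le t\le2$, and $\Psi_1(x_0)=x_1$. Then
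$$\chi=\int_0^2(2-t)\,\chi_0\circ\Psi_t^{-1}\,dt$$
is a cutoff with $\chi(x_1)>0$. The Gronwall and Cauchy–Schwarz inequalities give
$$(2-t)|\alpha(\Psi_tx)|^2\le C|\alpha(x)|^2+C\int_0^t(2-s)|\mathsf D\alpha(\Psi_sx)|^2ds .$$
Multiply by $\chi_0(x)$ and integrate in $x$ and $t$. The Jacobians of $\Psi_t$ are bounded above and below, so
$$\int\chi|\alpha|^2\le CN(\alpha)^2+C\int\chi|\mathsf D\alpha|^2 .$$
Together with (8), this gives
$$\Big(\int\chi|\alpha|^2\Big)^{1/2}+\int\chi|\mathsf D\alpha|^2\le C\big(1+N(\alpha)\big). \tag{9}$$

Now fix a unit vector $e\in\mathbb R^m$. Choose admissible $\alpha_j$ with $\alpha_j(x_0)=je$, and put $s_j=j+N(\alpha_j)$. By (9), a subsequence of $\alpha_j/s_j$ converges weakly in $L^2_{\rm loc}$ to some $\bar\alpha$. In the sense of distributions,
$$\mathsf D\bar\alpha=0,\qquad L_{B\bar\alpha}M\le0 .$$
Taking commutators of the first equation and using the bracket condition gives, locally, $\partial\bar\alpha/\partial x_i=A_i(x)\bar\alpha$ with smooth $A_i$. So every solution of $\mathsf D\bar\alpha=0$ is smooth, and vanishes identically if it vanishes at one point.

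We show next that the convergence is locally uniform. The fields $Y_j=B(\alpha_j/s_j-\bar\alpha)$ tend weakly to zero and satisfy $L_{Y_j}M\le2CM$ on compact sets. Along a short geodesic $c_v(t)=\exp_x(tv)$ this gives
$$\langle Y_j(c_v(1)),\dot c_v(1)\rangle-\langle Y_j(x),v\rangle\le C|v|^2 .$$
Let $v_0$ be a unit vector at $x$, and average over $v$ in the ball of small radius $\varepsilon$ about $-\varepsilon v_0$. The first term becomes the $L^2$ pairing of $Y_j$ with a field that depends continuously on $(x,v_0)$ in $L^2$. It therefore tends to zero uniformly for $x$ in a compact set. We obtain $\langle Y_j(x),v_0\rangle\le4C\varepsilon+o(1)$ uniformly, and $\varepsilon$ is arbitrarily small.

It follows that $|\bar\alpha(x_0)|+N(\bar\alpha)=1$. So $\bar\alpha$ vanishes nowhere, and $\bar\alpha(x_0)$ is a positive multiple of $e$. After scaling we have $\alpha^e$ with
$$\mathsf D\alpha^e=0,\qquad \alpha^e(x_0)=e,\qquad L_{B\alpha^e}M\le0 .$$
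Uniqueness gives $\alpha^{-e}=-\alpha^e$, so $B\alpha^e$ is Killing. Let the columns of $\beta$ be the $\alpha^e$ for the standard basis vectors $e$. Uniqueness also shows that $\beta$ is invertible everywhere. Lemma 1 gives (3), and any closed loop from Assumption 1 serves as $F$. ∎

**Remark 3.** The hypotheses of Proposition 2 do occur with non-involutive inputs. An instance on Euclidean $\mathbb R^5$ is $f=-x$, with $B_1=\operatorname{col}(-x_2,x_1,0,1,0)$ and $B_2=\operatorname{col}(0,-x_3,x_2,0,1)$.

## 4 Further Results

### 4.1 Controller Design from the Split Form

In the split form it suffices to inject damping into $z$. No geodesic has to be computed online.

**Proposition 3.** Suppose that (2) has a split form with rate $\lambda$, with $Z=\mathbb R^k$ and $\dot z=w$. For every $\mu\in(0,\lambda)$ there are smooth functions $\psi(p)\ge0$ and $\kappa$ with the following property. For every reference, the feedback
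$$v=v_d,\qquad w=w_d-\kappa\big(|z|^2+|v_d|^2\big)z+\kappa\big(|z_d|^2+|v_d|^2\big)z_d \tag{10}$$
has that reference as a solution and is $\mu$-contracting for the complete metric
$$M_\mu=G+e^{2\psi(p)}|dz|^2 .$$
In particular, Assumption 1 holds with rate $\mu$.

*Proof.* The fields $F_{z,v}=F(\cdot,z)+\sum_iv_i\xi_i$ are $\lambda$-contracting for $G$. So $W_0(p)=\operatorname{dist}_G(p,0)$ satisfies, almost everywhere,
$$\partial_{F_{z,v}}W_0\le-\lambda W_0+|F_{z,v}(0)| .$$

We smooth $W_0$ in the standard way, as in [11]. Take a locally finite partition of unity $(\chi_i)_{i\ge1}$ with compact supports, and put $W=1+\sum_i\chi_iW_i$ with mollifications $W_i$ of $W_0$. Then
$$dW=\sum_i\chi_i\,dW_i+\sum_i(W_i-W_0)\,d\chi_i .$$
For small enough mollification radii, $W$ is nonnegative and proper, and
$$\partial_{F_{z,v}}W\le1-\lambda W_0+|F_{z,v}(0)|\qquad\text{whenever }|(z,v)|\le W_0(p).$$
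Thus, for $(z,v)$ in any bounded set, $\partial_{F_{z,v}}W\le0$ outside one compact set of values of $p$.

Let $b(s)$ be the least number $\ge1$ that bounds $\|\partial F/\partial z\|$ on $\{W\le s,\ |z|\le s\}$. Then $\|\partial F/\partial z\|\le b(W(p))\,b(|z|)$. Choose $\psi$ as a smooth nondecreasing function of $W$ with $e^\psi\ge b(W)$. By the previous paragraph,
$$c(z,v)=\sup_p\partial_{F_{z,v}}\psi$$
is bounded above on bounded sets. So there is a smooth nondecreasing $\kappa$ with
$$\kappa\big(|z|^2+|v|^2\big)\ge\mu+c(z,v)+\frac{b(|z|)^2}{4(\lambda-\mu)} .$$

Under (10) we have $\partial w/\partial z\le-\kappa I$. By Young's inequality, the differential dynamics satisfy
$$\begin{aligned}\frac12\frac d{dt}|\delta x|_{M_\mu}^2&\le-\lambda|\delta p|^2+b(|z|)e^\psi|\delta p||\delta z|+(c-\kappa)e^{2\psi}|\delta z|^2\\&\le-\mu|\delta x|_{M_\mu}^2 .\end{aligned}$$
This is a pointwise inequality, valid for every value of $(x_d,u_d)$. At $x=x_d$, (10) returns $u_d$. ∎

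### 4.2 Necessary and Sufficient Conditions

An *extension* of (2) is obtained by appending integrators $\dot x_c=u_c$ with new inputs, as in [5, Sec. 3.2].

**Corollary 1.** Let $\mathcal D$ be involutive, and consider positive rates only.

1) If $m\le2$, Assumption 1 holds if and only if the system has a split form.

2) For any $m$, some extension satisfies Assumption 1 if and only if some extension has a split form.

3) If $m=1$, Assumption 1 holds if and only if there are a complete metric, a feedback $\alpha_1$ and a nowhere zero function $\beta$ such that $f+B\alpha_1$ is contracting and $B\beta$ is Killing. Every reference is then a solution of the contracting closed loop
$$u=\alpha_1(x)+\frac{\beta(x)}{\beta(x_d)}\big(u_d-\alpha_1(x_d)\big). \tag{11}$$

In each equivalence, the two sides have the same supremum of rates.

*Proof.* Item 1 follows from Propositions 1 and 3, since $Z\cong\mathbb R^k$ for $k\le2$.

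For item 2, extensions preserve involutivity, so Proposition 1 gives necessity. Appending two integrators to a split form replaces $Z$ by $Z\times\mathbb R^2$. Stallings [12] proved that a product of two contractible open manifolds, of positive dimensions with sum at least five, is diffeomorphic to Euclidean space. Hence $Z\times\mathbb R^2\cong\mathbb R^{k+2}$ for every $k$, and Proposition 3 applies.

For item 3, (11) proves sufficiency. For necessity, apply Proposition 1. If $k=0$, take $G$ and $\alpha_1=\alpha_0$. If $r=0$, take $M_\mu$ and the feedback $w=-\kappa(z^2)z$. The field $\partial/\partial z$ is Killing for $M_\mu$. ∎

## 5 Examples

### 5.1 The Change of Inputs Is Needed

Consider
$$\dot x_1=-x_1+\sin x_2,\qquad \dot x_2=(2+\sin x_1)u .$$
The feedback
$$u=\frac{(2+\sin x_{d,1})u_d-(x_2-x_{d,2})}{2+\sin x_1}$$
preserves the reference. The closed-loop Jacobian has symmetric part at most $-\frac12I$. So the exponential hypothesis of [5, Prop. 1] holds with $V=|x-x'|^2$.

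Suppose that some metric $M$, bounded or not, were a strong CCM with a rate $\lambda\ge0$ for the given $B$. Let $(1,c)$ span $\mathcal H$ at the origin. The flow of $B$ preserves $\mathcal H$. At time $j\pi$ it carries this vector to $h=(1,c+j\pi)$ at the point $(0,2j\pi)$. There $f=0$ and $Mh=\operatorname{col}(|h|^2,0)$, so
$$(L_fM)(h,h)=2|h|^2\,\partial_hf_1=2|h|^2(c+j\pi-1). \tag{12}$$
This is positive for large $j$, which contradicts (3). Hence the conclusion of [5, Prop. 1] fails for this system, whereas Proposition 1 applies.

### 5.2 Involutivity Cannot Simply Be Dropped

Consider
$$\dot x_1=-x_1+u_1,\qquad \dot x_2=-x_2+x_3^5u_1,\qquad \dot x_3=u_2,$$
with the feedback
$$u_1=u_{d,1},\qquad u_2=u_{d,2}-(x_3-x_{d,3})-3u_{d,1}^2(x_3^9-x_{d,3}^9).$$
Its Jacobian $J$ satisfies
$$\delta^\top J\delta=-|\delta|^2+5u_{d,1}x_3^4\delta_2\delta_3-27u_{d,1}^2x_3^8\delta_3^2\le-\tfrac12|\delta|^2 .$$
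Again the hypothesis of [5, Prop. 1] holds with $V=|x-x'|^2$.

Suppose that two Killing fields of some metric span $\mathcal D$ near the origin. Let $\mathfrak g_j$ be the real span of their brackets of length at most $j$. The Killing fields of a connected 3-manifold form a space of dimension at most six. Since $\dim\mathfrak g_1=2$ and the sequence increases strictly until it stops, $\mathfrak g_5=\mathfrak g_6$.

The subspace $\mathfrak g_j(0)\subset\mathbb R^3$ does not depend on the frame of $\mathcal D$ used to compute it. For $B_1$ and $B_2$, the brackets of length $j=2,\dots,6$ span the multiples of $x_3^{6-j}\,\partial/\partial x_2$. So $\dim\mathfrak g_5(0)=2$ and $\dim\mathfrak g_6(0)=3$, a contradiction. No change of inputs gives this system a strong CCM.

### 5.3 Uniform Bounds Cannot Always Be Kept

Consider
$$\dot y=g(y,z):=-y+z^3\sin z,\qquad \dot z=u,$$
and measure uniform bounds in the coordinates
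$$x_1=y,\qquad x_2=z+\sqrt{1+y^2}\,\arctan z .$$
Put $s=\partial x_2/\partial z\ge1$. The metric
$$M=dy^2+s^2dz^2=dx_1^2+\big(dx_2-(\partial_yx_2)\,dx_1\big)^2$$
is uniformly bounded above and below, because $|\partial_yx_2|\le\pi/2$. We also have $|\partial_z\log s|\le1$ and $g\,\partial_y\log s\le|z|^3$. The calculation in Proposition 3 then shows that every solution $\alpha(z)$ of
$$\alpha'=-\sqrt{1+\alpha^2}-2-z^4-(\partial_zg)^2$$
gives a $\frac12$-contracting closed loop. These solutions are global and take any prescribed value, so Assumption 1 holds.

Suppose that a uniformly bounded metric were a strong CCM with positive rate for some $B\beta$. The curves orthogonal to $B$ are then graphs over the $x_1$-axis with uniformly bounded slope. The Killing field $B\beta$ has constant length $c(x_1)$ on each vertical line, and its flow permutes the graphs transitively.

For any two graphs, the ratio of their vertical gaps at $x_1$ and at $0$ is therefore within a fixed factor of $c(x_1)/c(0)$. For fixed $x_1$, this ratio tends to 1 as the graphs move apart. So it is bounded uniformly over all pairs of graphs and all $x_1$.

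As in (12), condition (3) makes $g$ decrease strictly along a graph at each of its zeros. On the graph through $(y,z)=(0,2j\pi)$, $j\ge1$, we thus have $g<0$ for $y>0$. For $0\le y\le j^3$, this confines the graph to
$$2j\pi-\tfrac{3\pi}2<z<2j\pi+\tfrac\pi2 ,$$
because $g\ge0$ on both boundary lines. The graphs with indices $j$ and $j+2$ have gap at most $5\pi$ at $y=0$. At $y=j^3$ their gap is at least
$$j^3\Big[\arctan\big(2j\pi+\tfrac{5\pi}2\big)-\arctan\big(2j\pi+\tfrac\pi2\big)\Big],$$
which tends to infinity. This is a contradiction.

## 6 Concluding Remarks

For involutive input distributions, exponential contraction of all references in one complete metric forces a global splitting. One part of the state is fully actuated. The other part is contracting, and the remaining inputs act on it by isometries. The Killing condition is then necessary up to a change of inputs, whatever the form of the original feedbacks.

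Three questions remain open here:

1) Is $Z$ always diffeomorphic to $\mathbb R^k$? If so, the integrators in Corollary 1 are unnecessary, and the metric in C2 can always be taken complete.

2) Does Proposition 1 hold for $\lambda=0$? Our proof uses $\lambda>0$ in Step 4.

3) What structure is forced when $\mathcal D$ is not involutive and $\mathcal H$ is not bracket generating? Section 5.2 shows that it cannot be the Killing condition.
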